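# GRAY CODES FOR PERMUTATIONS WITH INTERVAL RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

Permutation tests for truncated data lead to sets of permutations in which each position has its own interval of permitted labels. Diaconis, Graham and Holmes showed that such a set is connected by transpositions. We show that every nonempty set of this kind can be listed, without repetition, so that consecutive permutations differ by one transposition. For sets with at least four members, the list can be made cyclic if the restriction matrix has two equal columns; if the restrictions are monotone, it can be made cyclic exactly when the determinant of the matrix is zero.

*AMS subject classifications:* 05A05, 05C45, 62G09.
*Keywords and phrases:* Gray codes, restricted positions, permanents, Hamilton paths, truncated data.

## 1 Introduction

The exact null distribution of a permutation test can be found by running through all permitted permutations. It is convenient to do this in an order where each step exchanges just two labels, since a statistic such as $\sum_i a_{i\pi(i)}$ is then updated with four terms. Diaconis and Holmes (1994) develop this use of Gray codes. With truncated data only some permutations are permitted. The present paper asks whether such an order still exists.

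We call $\pi(w)$ the label at position $w$. A zero-one matrix $A$ of dimension $n$ specifies the set $I_w=\{j:A_{wj}=1\}$ of labels permitted at $w$. Put

$$(1.1)\qquad S_A=\{\pi:\ \pi(w)\in I_w,\ 1\le w\le n\}.$$

Call $A$ an *interval matrix* if every $I_w$ is an interval of integers. Call it *monotone* if, in addition, the rows can be ordered so that the left ends and the right ends of these intervals are both nondecreasing. Interval matrices arise in tests of independence for doubly truncated data (Efron and Petrosian, 1999).

Let $G_A$ be the graph on $S_A$ in which two permutations are adjacent when they differ by a transposition. Diaconis, Graham and Holmes (2001, Lemma 3.3) proved that $G_A$ is connected for interval matrices. Our main result strengthens this.

**Theorem 1.1** *If $A$ is an interval matrix and $S_A$ is not empty, then $G_A$ has a Hamilton path.*

Equivalently, the perfect matchings of a convex bipartite graph can be listed so that consecutive matchings differ on a cycle of length four. The list cannot always be closed up, but it can in two natural cases.

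**Theorem 1.2** *Let $A$ be an interval matrix with $|S_A|\ge4$.*

*(a) If two columns of $A$ are equal, then $G_A$ has a Hamilton cycle.*

*(b) If $A$ is monotone, then $G_A$ has a Hamilton cycle if and only if $\det A=0$. Otherwise it has a cycle that misses exactly one vertex.*

In statistical terms, (a) applies as soon as two observations are not separated by any truncation limit.

Section 2 reviews earlier work, explains why the question is natural for intervals, and gives examples marking the limits of the theorems. Section 3 proves Theorem 1.1. Section 4 proves Theorem 1.2 and applies it to permutations of bounded displacement.

## 2 Gray codes and parity

### 2.1 Earlier work

Mütze (2023) surveys combinatorial Gray codes. We have not found the present question in the literature, although several special cases are known.

When $A$ is all ones, the classical *plain changes* list the arrangements of $m\ge3$ objects in a row cyclically, exchanging two neighbors at each step (Trotter, 1962; Johnson, 1963). We use this fact below. For one-sided restrictions, a permutation is built from independent choices, and the reflected Gray code on these choices gives a listing by transpositions. For the Fibonacci permutations, defined by $|\pi(i)-i|\le1$, the graph $G_A$ is a Fibonacci cube. Hamiltonicity of these cubes and their generalizations is treated by Liu, Hsu and Chung (1994). See Knuth and Ruskey (2004) for an extension in another direction.

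Two general results apply to all interval matrices. The cube of a connected graph has a Hamilton path (Sekanina, 1960), so connectedness gives a listing with at most three transpositions per step. The graph of a zero-one polytope has a Hamilton path (Naddef and Pulleyblank, 1984), which can be followed efficiently (Merino and Mütze, 2024). There a step may be a long cycle. Theorem 1.1 achieves the smallest possible step.

Dyer, Jerrum and Müller (2017) study the random walk on $G_A$. They show that the chordal bipartite graphs form the largest hereditary class for which $G_A$ is connected. Brenner et al. (2026) treat Hamilton paths for other families of matchings. Splicing paths into one another along edges is a standard device. In particular, ladders like those of Section 3.3 are used by Bonamy et al. (2026) to list arborescences.

### 2.2 The determinant

A transposition changes the sign of a permutation, so $G_A$ is bipartite. The imbalance between its two sides is

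$$(2.2)\qquad \#\{\pi\in S_A\text{ even}\}-\#\{\pi\in S_A\text{ odd}\}=\det A.$$

A Hamilton path therefore requires $|\det A|\le1$. This fails for derangements of $n\ge3$ letters, where $|\det A|=n-1$. Interval matrices, however, are totally unimodular (Fulkerson and Gross, 1965), so their determinants are $0$ or $\pm1$. This suggests Theorem 1.1. It also shows that an interval matrix has $\det A=0$ exactly when $|S_A|$ is even.

### 2.3 Three examples

**No cycle.** Let $I_1=[1,n]$ and $I_w=[w-1,w]$ for $w\ge2$. A permitted permutation is determined by $\pi(1)$, and $G_A$ is a path on $n$ vertices. Taking $n\ge4$ even shows that monotonicity cannot be dropped from Theorem 1.2(b).

**One gap.** Let

$$A=\begin{pmatrix}1&1&0&0\\1&1&1&1\\0&1&1&0\\0&1&0&1\end{pmatrix}.$$

Then $S_A$ consists of the identity and the transpositions $(12),(23),(24)$. The graph is a star with three leaves, which is connected but has no Hamilton path. Thus Theorem 1.1 can fail when one row has a single gap.

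**Adjacent transpositions.** Take the monotone matrix with intervals $[1,2]$, $[1,4]$, $[1,4]$, $[3,4]$. In each of $1324$, $1423$, $2314$, $2413$, the only adjacent positions whose labels can be exchanged are the middle two. A graph with four leaves has no Hamilton path, so the transpositions in Theorem 1.1 cannot be confined to adjacent positions.

## 3 Listing by transpositions

### 3.1 Tours and fronts

Fix an interval matrix $A$ with $S_A\neq\emptyset$. Write $\pi^{yz}$ for the result of exchanging the labels at positions $y$ and $z$ of $\pi$. Subsets of $S_A$ are identified with the subgraphs of $G_A$ that they induce.

We will cut $S_A$ into pieces. One piece is a smaller instance of the same problem. The others have symmetries which let them be spliced into a path, provided the path has an edge or an end in the right place. The induction is strengthened to guarantee this.

A *closed tour* of $V\subseteq S_A$ is a cyclic arrangement of $V$ in which consecutive permutations are adjacent. An *open tour* is a Hamilton path of $V$ with both ends joined to an extra symbol $*$. Tours have at least two terms, and a tour with two terms has two parallel edges.

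An edge *lies in* a set $X$ if each of its ends belongs to $X$ or is $*$. A tour *lingers in* $X$ if one of its edges lies in $X$. For an open tour, this says that the path has an end in $X$ or two consecutive vertices in $X$.

For $Q\subseteq S_A$, let $F_w(Q)$ be the set of $\pi\in Q$ for which $\pi(w)$ is smallest, with $F_w(\emptyset)=\emptyset$. The sets $F_w=F_w(S_A)$ are the *fronts*. Clearly

$$(3.3)\qquad Q\cap F_w=F_w(Q)\quad\text{whenever }Q\text{ meets }F_w.$$

**Proposition 3.1** *The set $S_A$ has an open tour that lingers in every front.*

This implies Theorem 1.1. The proof is by induction on $n$, the case $n=1$ being trivial. For the rest of this Section, let $n\ge2$ and assume the proposition in dimension $n-1$.

### 3.2 The pieces

Call a position $w$ *early* if $1\in I_w$, and *late* otherwise. Choose an early position $x$ with a shortest interval, say $I_x=[1,e]$. Let $Y$ be the set of the other early positions. For $T\subseteq Y$ define the *piece*

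$$Q_T=\big\{\pi\in S_A:\ \{y\in Y:\pi(y)\le e\}=T\big\}.$$

Call $T$ *feasible* if $Q_T\ne\emptyset$. The nonempty pieces partition $S_A$.

Let $T$ be feasible and $U=T\cup\{x\}$. In a member of $Q_T$, the positions of $U$ hold labels in $[1,e]$, including the label 1. These labels may be rearranged freely among $U$. For $w\in U$, the *layer* of $w$ is $\{\pi\in Q_T:\pi(w)=1\}$. Every layer is nonempty, so

$$(3.4)\qquad F_w=\{\pi\in S_A:\pi(w)=1\}\quad\text{if }T\text{ is feasible and }w\in T\cup\{x\}.$$

Write $L_T$ for the layer of $x$. It is the set of permitted permutations of an interval matrix $A_T$ of dimension $n-1$. To get $A_T$, delete position $x$ and label 1, and replace $I_y$ by $[2,e]$ for $y\in T$ and by $I_y\setminus[1,e]$ for $y\in Y\setminus T$. By induction, $L_T$ has a Hamilton path with an end or an edge in $F_w(L_T)$ for every $w$. Fix one and call it the *base path*.

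Two lemmas describe how the pieces fit together. An *exchange* replaces one element of a set by an element outside it.

**Lemma 3.1** *(a) If $T$ is feasible and some feasible set has more elements, then $T\cup\{y\}$ is feasible for some $y\notin T$.*

*(b) The feasible sets of a given size can be listed, starting from any one of them, so that consecutive sets differ by an exchange.*

**Proof** Consider the late positions with their intervals, the positions $y\in Y$ with intervals $I_y\setminus[1,e]$, and new elements $\tau_1,\dots,\tau_{|Y|}$ with interval $[2,e]$. The sets of these elements that can be matched bijectively to the labels $2,\dots,n$ are the bases of a matroid (Edmonds and Fulkerson, 1965). A set $T$ is feasible exactly when

$$B(T)=\{\text{late positions}\}\cup(Y\setminus T)\cup\{\tau_1,\dots,\tau_{|T|}\}$$

is a basis. Recall that for distinct bases $B,B'$ of a matroid, there are $a\in B\setminus B'$ and $b\in B'\setminus B$ such that $B-a+b$ is a basis. Either one of $a$ and $b$ may be prescribed.

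For (a), let $T'$ be feasible with $|T'|>|T|$. Take $B=B(T)$, $B'=B(T')$ and $b=\tau_{|T|+1}$. Then $a\in T'\setminus T$, and $T\cup\{a\}$ is feasible.

For (b), the same property shows that the feasible sets of one size are themselves the bases of a matroid. The usual induction now applies (compare Holzmann and Harary, 1972). If there are at least two bases, choose an element $c$ lying in some but not all of them. List those that agree with the starting set on $c$. Move by one exchange to a basis that does not, and list the remaining ones from there. Both halves are again the bases of a matroid. ∎

**Lemma 3.2** *Let $T$ and $T'$ be feasible, $y\in Y\setminus T$ and $\pi\in F_y(Q_T)$.*

*(a) If $T'=T\cup\{y\}$, there is a late position $z$ with $\pi(z)\le e$ and $\pi^{yz}\in Q_{T'}$. This transposition does not move label 1.*

*(b) If $T'=(T\setminus\{z\})\cup\{y\}$ with $z\in T$, then $\pi^{yz}\in Q_{T'}$.*

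**Proof** Let $p=\pi(y)>e$ and choose $\sigma\in Q_{T'}$.

(a) Put $w_0=y$, and define $w_{i+1}$ by $\pi(w_{i+1})=\sigma(w_i)$ until $w_{r+1}=y$. Since $\pi(w_1)=\sigma(y)\le e$, there is a last $i$ with $1\le i\le r$ and $\pi(w_i)\le e$. Put $z=w_i$, so that $\pi(z)\le e<\sigma(z)$. An early position other than $y$ has a label at most $e$ in $\pi$ exactly when it does in $\sigma$. Hence $z$ is late.

Suppose that $\sigma(z)<p$. Change $\pi$ by giving $y$ the label $\sigma(z)$, and giving $w_l$ the label $\sigma(w_l)$ for $i<l\le r$. This permutes the labels at $w_{i+1},\dots,w_r,y$, all of which exceed $e$. The result is permitted because $[1,p]\subseteq I_y$. It lies in $Q_T$ and has a smaller label at $y$, a contradiction.

Thus $\pi(z)<p\le\sigma(z)$, which gives $p\in I_z$ and $\pi^{yz}\in Q_{T'}$. Since $z$ is late, $\pi(z)\ne1$.

(b) We need only show that $p\in I_z$. This is clear if $I_y\subseteq I_z$. Otherwise $I_z\subseteq I_y$, so $\sigma^{yz}\in Q_T$. Minimality gives $p\le\sigma(z)$, and again $p\in I_z$. ∎

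### 3.3 Paths through one piece

Call a nonempty piece $Q_T$ a *ladder* if $|T|=1$, and *thick* if $|T|\ge2$. For $h\in L_{\{y\}}$, write $\bar h=h^{xy}$ and call the edge $h\bar h$ a *rung*.

**Lemma 3.3** *Let $T=\{y\}$, and let $s,t\in L_T$ have opposite signs. Then $Q_T$ has a Hamilton path from $s$ to $t$ with an edge in $F_w(Q_T)$ for every $w\ne x$.*

**Proof** Number the base path $h_1,\dots,h_N$ so that $s=h_i$ and $t=h_j$ with $i<j$. Then $j-i$ is odd. Concatenate the three lists

$$h_i,h_{i-1},\dots,h_1,\bar h_1,\dots,\bar h_i,$$

$$\bar h_{i+1},h_{i+1},h_{i+2},\bar h_{i+2},\ \dots,\ \bar h_{j-2},h_{j-2},h_{j-1},\bar h_{j-1},$$

$$\bar h_j,\dots,\bar h_N,h_N,\dots,h_j,$$

where the second is empty if $j=i+1$. The edge $\bar h_i\bar h_{i+1}$ lies in $F_y(Q_T)$.

For $w\ne x,y$, the set $F_w(Q_T)$ consists of all $h$ and $\bar h$ with $h\in F_w(L_T)$. Our path uses the first and last rungs, and at least one of $h_lh_{l+1}$ and $\bar h_l\bar h_{l+1}$ for each $l$. Since the base path has an end or an edge in $F_w(L_T)$, the result follows. ∎

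In a thick piece $Q_T$, a *cell* is the set of permutations obtained from one of its members by rearranging the labels on $U=T\cup\{x\}$. An edge is *vertical* if it moves label 1. Vertical edges of $Q_T$ stay within a cell, and all other edges stay within a layer.

**Lemma 3.4** *Let $Q_T$ be thick and $s,t\in Q_T$. Suppose that $st$ is a vertical edge, or that $|T|=2$ and $s,t$ have opposite signs. Then $Q_T$ has a Hamilton path from $s$ to $t$ which has*

- *at least two edges in every cell, including a vertical one, and*
- *an edge in every layer that does not contain both $s$ and $t$.*

**Proof** Put $m=|U|\ge3$. We treat one cell first and then join the cells along a tree.

Let $ab$ be an edge of a cell. Write the $m$ labels held by $U$ in a row, with label 1 first and with the two labels moved by $ab$ next to each other. Members of the cell are arrangements of $U$ along this row, so plain changes give a Hamilton cycle of the cell. Each pair of neighboring labels is exchanged at some step. After renaming the elements of $U$, the cycle therefore contains $ab$.

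At most one of the two cycle edges at any vertex is vertical, so the cycle has an edge in every layer. Deleting $ab$ leaves a *cell path* from $a$ to $b$. It has $m!-1$ edges, including a vertical one. It has an edge in every layer that does not contain both $a$ and $b$.

Next, the base path meets each cell in $(m-1)!$ vertices. Join each cell, except the first, to the cell from which the base path first enters it. This gives a tree on the cells with maximum degree at most

$$(m-1)!+1\le m!-3.$$

Suppose an edge $\pi\pi'$ joins two different cells. As $g$ ranges over the permutations of $U$, the map $\pi\circ g\mapsto\pi'\circ g$ is an isomorphism between these cells. It sends each vertex to an adjacent vertex in the same layer. Fix such a map for each edge of the tree.

If $s,t$ are in one cell, they are adjacent, because for $m=3$ a cell is the graph $K_{3,3}$. Begin with a cell path from $s$ to $t$. If they are in different cells, then $m=3$. Follow the tree from the cell of $s$ to that of $t$, crossing each cell by a cell path. In the first cell, end at a vertical neighbor of $s$. Every cell is entered at a vertex with the sign of $s$, so the last cell path can end at $t$. In either case, the path so far has an edge in every layer that does not contain both $s$ and $t$.

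Now add the remaining cells, working outward along the tree. In each cell path, reserve a vertical edge and one further edge. To add a neighboring cell, replace an unreserved edge $ab$ by $a,a',\dots,b',b$. Here $a',b'$ are the images of $a,b$, and they are joined by a cell path. The degree bound shows that there are enough unreserved edges. If $ab$ lay in a layer, so does $aa'$, and this edge is never removed. ∎

### 3.4 Joining the pieces

An *insertion* replaces one edge of a tour by a Hamilton path of a new piece and two connecting edges. Call it *sound* if the new tour lingers in every front in which the old one did, and in every front that meets the new piece. The next lemma selects the edge to be replaced.

**Lemma 3.5** *Let $vv'$ and $vu$ be the two edges of a tour at a permutation $v$. Let $s=v^{yz}\in S_A$, where $v\notin F_y$. Call one of the two edges* spare *if, for each front in which it lies, either $vs$ or the other edge lies in that front. If $vv'$ is not spare, then $vu$ is spare, $u\ne*$ and $u(z)\ne v(z)$.*

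**Proof** If an edge at $v$ lies in $F_w$, then $v\in F_w$, so $w\neq y$. If also $w\ne z$, then $vs$ lies in $F_w$. Thus only $F_z$ matters. If $vv'$ is not spare, it lies in $F_z$ and $vu$ does not. All three conclusions follow. ∎

We use this together with an observation. Suppose $y\in Y\setminus T$, $v\in F_y(Q_T)$ and $v(z)\le e$. For a neighbor $u$ of $v$ in $Q_T$,

$$(3.5)\qquad u(z)\neq v(z)\quad\text{implies}\quad u\in F_y(Q_T).$$

Indeed, a transposition changing the labels at both $y$ and $z$ would leave $Q_T$.

Put $R=Q_\emptyset=L_\emptyset$, which may be empty. Let $\{y_1\},\dots,\{y_k\}$ be the feasible sets of size one, ordered so that $I_{y_1}\supseteq\dots\supseteq I_{y_k}$. Write $Q_i$ and $L_i$ for $Q_{\{y_i\}}$ and $L_{\{y_i\}}$. Define

$$X_i=F_{y_i}(R)\cup L_1\cup\dots\cup L_{i-1}.$$

Each $v\in X_i$ has a neighbor $\phi_i(v)=v^{y_iz}$ in $L_i$. For $v\in R$, take $z$ from Lemma 3.2(a). For $v\in L_j$ with $j<i$, take $z=y_j$, which is allowed since $I_{y_i}\subseteq I_{y_j}$.

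Say that a tour is *ready for $Q_i$* if

- it contains $R,Q_1,\dots,Q_{i-1}$ and no member of $Q_i,\dots,Q_k$;
- it lingers in $X_j$ for $i\le j\le k$;
- the neighbors on the tour of members of $R$ belong to $R\cup L_1\cup\dots\cup L_{i-1}\cup\{*\}$.

**Lemma 3.6** *A tour that is ready for $Q_i$ admits a sound insertion of $Q_i$. If $i<k$, the new tour is ready for $Q_{i+1}$, and for each $j>i$ it has an edge in $X_j$ that is not on the inserted path.*

**Proof** Take an edge $vv'$ lying in $X_i$ with $v\ne*$. Put $s=\phi_i(v)=v^{y_iz}$. By (3.4), $v\notin F_{y_i}$, so Lemma 3.5 applies.

If $v\in L_j$, then $z=y_j$ and $v\notin F_z$, so $vv'$ is spare. If $v\in R$ and $vv'$ is not spare, then the other edge $vu$ is spare, and $u\in X_i$ by readiness and (3.5). In every case there is a spare edge $vv''$ lying in $X_i$. Replace it as follows.

- If $v''\ne*$, then $t=\phi_i(v'')$ has the opposite sign to $s$. Insert the path of Lemma 3.3 from $s$ to $t$.
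- If $v''=*$ and $|L_i|\ge2$, do the same with $t$ a neighbor of $s$ on the base path.
- If $v''=*$ and $L_i=\{s\}$, insert the path $s,\bar s$.

No front is lost, because the deleted edge was spare. The edge $vs$ lies in $F_x$. The other fronts meeting $Q_i$ are covered by (3.3) and Lemma 3.3 or, in the third case, by the edges $s\bar s$ and $\bar s*$.

Finally, if the deleted edge lay in $X_j$ with $j>i$, then so does $vs$. Any new neighbor of a member of $R$ belongs to $L_i$. ∎

**Proof of Proposition 3.1** We add the first ladder, then the thick pieces, and then the other ladders. At each stage the tour lingers in every front that it meets.

*Step 1: the first ladder.* Suppose $R\ne\emptyset$. Close its base path through $*$. This tour lingers in every $F_w(R)$. If $k=0$, Lemma 3.1(a) gives $S_A=R$ and we are done. Otherwise the tour is ready for $Q_1$, and we apply Lemma 3.6.

Suppose $R=\emptyset$ and $k\ge1$. Choose $s\in L_1$, take a path through $Q_1$ from $s$ as in the last two cases of Lemma 3.6, and close it through $*$. The edge $*s$ lies in $F_x$ and in every $X_j$ with $j\ge2$.

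In both cases let $P$ be the path through $Q_1$. If $R=\emptyset$ and $k=0$, this step is omitted.

*Step 2: the thick pieces.* Suppose there are any. By Lemma 3.1, the feasible sets of size at least two can be listed as $T_1,T_2,\dots$, each obtained from its predecessor by an exchange or by adding an element. If $k\ge1$, we can take $T_1=\{y_1,y\}$ for some $y$.

A front $F_w$ with $w\notin T\cup\{x\}$ meets $Q_T$ in a union of cells. With (3.4), this shows that a path from Lemma 3.4 has an edge in every front meeting $Q_T$. The only possible exception is the front of a position that holds label 1 at both ends of the path.

If $k=0$, start with a path from Lemma 3.4 between the ends of a vertical edge of $Q_{T_1}$, and close it through $*$.

If $k\ge1$, the path $P$ has an edge $vv'$ in $F_y(Q_1)$. If $P$ has four or more vertices, name its ends so that $v$ is an interior vertex of $P$. If $P$ is $s,\bar s$, take $v=\bar s$, whose other neighbor is $*$. Apply Lemma 3.5 with the neighbor $v^{yz}\in Q_{T_1}$ given by Lemma 3.2(a). Together with (3.5), it gives a spare edge $vv''$ of $P$ lying in $F_y(Q_1)$.

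The neighbors of $v$ and $v''$ given by Lemma 3.2(a) have opposite signs. Replace $vv''$ by a path from Lemma 3.4 between them. This insertion is sound: if both ends of the path have label 1 at $w$, then the connecting edge at $v$ lies in $F_w$.

Now suppose that $Q_T$ has just been added, that $T'$ is next on the list, and that $T'\setminus T=\{y\}$. Choose a cell in $F_y(Q_T)$ and a vertical edge $vv'$ of the tour in that cell. Lemma 3.2 gives a position $z$ with $v^{yz},(v')^{yz}\in Q_{T'}$. The same $z$ serves for both, since $v$ and $v'$ agree at $y$ and at all late positions.

The two new permutations differ by the same pair of labels as $v$ and $v'$, so they span a vertical edge. Replace $vv'$ by a path from Lemma 3.4 between them. By (3.4), a front containing the vertical edge $vv'$ belongs to a position outside $T\cup\{x\}$. It therefore contains the whole cell, where another edge of the tour remains. So this insertion is sound too.

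*Step 3: the other ladders.* Step 2 deleted only an edge of $P$ and edges within thick pieces. Hence, if $k\ge2$, the tour is ready for $Q_2$. Insert $Q_2,\dots,Q_k$ in turn by Lemma 3.6. The result is an open tour of $S_A$ that lingers in every front. ∎

**Remark 3.1** The proof is constructive. Its recursive calls are made on the disjoint sets $L_T$, and the depth is at most $n$. Thus the list can be produced in time $|S_A|$ times a polynomial in $n$. This procedure stores the whole list. We do not know a way to generate such a list with both polynomial memory and polynomial delay.

## 4 Cyclic lists

We keep the notation of Section 3. An insertion into a closed tour gives a closed tour, so the main task is to begin the construction without $*$.

**Lemma 4.1** *If $S_A\ne R$, then $S_A\setminus R$ has a closed tour which lingers in every front that it meets, with one possible exception. If $k\ge1$ and $|L_1|=1$, it may fail to linger in such a front $F_w$, but it then contains a rung of a ladder $Q_i$ with $w\in\{x,y_i\}$.*

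**Proof** Follow the proof of Proposition 3.1 as though $R$ were empty. If $k=0$, close the first path by the vertical edge joining its ends. If $k\ge1$ and $|L_1|\ge2$, close $P$ by the edge $ts$, which plays the role of $*s$. The rest is unchanged.

Suppose that $L_1=\{s\}$. If $k=1$, begin with the two-term tour $s,\bar s$. It lingers in each front $F_w$ that it meets, for $w\ne x,y_1$.

If $k\ge2$, put $r=s^{y_1y_2}\in L_2$. Any $\pi\in L_2$ with $\pi(y_1)\le r(y_1)$ has $\pi(y_1)\in I_{y_2}$. Then $\pi^{y_1y_2}\in L_1$, so $\pi=r$. Thus $F_{y_1}(L_2)=\{r\}$, and the base path of $L_2$ can be numbered $h_1,\dots,h_N$ with $h_1=r$. Begin with the closed tour

$$s,\ h_1,\dots,h_N,\ \bar h_N,\dots,\bar h_1,\ \bar s.$$

This lingers in each front $F_w$ that it meets, for $w\ne x,y_1,y_2$. Indeed, such a front meets $L_2$, and so contains an edge of the base path, the rung $h_N\bar h_N$, or the edge $sh_1$. Also, $sh_1$ lies in $X_j$ for all $j\ge3$.

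In both cases carry out Step 2 with $P$ equal to $s,\bar s$. The other neighbor of $\bar s$ agrees with it at all late positions, so $s\bar s$ is spare. If this rung is replaced, the two connecting edges lie in $F_x$ and $F_{y_1}$ respectively. Finally insert $Q_3,\dots,Q_k$ by Lemma 3.6, which deletes no rungs. ∎

### 4.1 Equal columns

**Proof of Theorem 1.2(a)** Let columns $j<j'$ be equal, and let $\iota$ interchange these two labels. This is an automorphism of $G_A$ without fixed points. Since $I_x$ contains both labels or neither, $\iota$ preserves every piece.

Put $\tilde F_w=F_w\cup\iota F_w$. We show by induction on $n$ that a nonempty $S_A$ has a closed tour lingering in every $\tilde F_w$. When $|S_A|\ge4$, such a tour is a Hamilton cycle.

Suppose $j=1$, which includes the case $n=2$. Then $j'\le e$, and labels $1$ and $j'$ both go to early positions. Hence $R=\emptyset$. Every rung of $Q_i$ has the form $h,\iota h$, so it lies in $\tilde F_x$ and in $\tilde F_{y_i}$. Lemma 4.1 gives the tour.

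Suppose $j>1$. Then $\iota$ preserves every layer, so no $L_i$ is a single point. If $R=\emptyset$, Lemma 4.1 again gives the tour. If $R\ne\emptyset$, columns $j$ and $j'$ remain equal in $A_\emptyset$. By induction, $R$ has a closed tour lingering in each set $F_w(R)\cup\iota F_w(R)$.

Run Steps 1 to 3 from this tour. Use the sets $\tilde F_w$ as fronts, and enlarge $X_i$ by $\iota F_{y_i}(R)$. For a new member $v$ of $X_i$, put $\phi_i(v)=\iota\phi_i(\iota v)$. The arguments are unchanged, for three reasons.

- Membership of $\pi$ in an enlarged front still depends only on $\pi(w)$. This is all that Lemma 3.5 and (3.5) use.
- We have $\tilde F_w=F_w$ for the positions in (3.4).
- The set $\tilde F_w$ meets a piece only if $F_w$ does.

Since $*$ never appears, the final tour is closed. ∎

### 4.2 Monotone restrictions

**Proof of Theorem 1.2(b)** Every piece other than $R$ has even size. By Section 2.2, it is enough to find a closed tour of $S_A$ when $|R|$ is even, and a closed tour missing one vertex when $|R|$ is odd.

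If $Y=\emptyset$ or $e=1$, then $x$ always holds label 1. Deleting this position and label leaves a monotone matrix with the same graph. So assume that $Y\ne\emptyset$ and $e\ge2$. If $|R|\le1$, apply Lemma 4.1.

Let $|R|\ge2$. Each $v\in R$ has label 2 at a late position $z$. By monotonicity, $I_z$ extends at least as far to the right as every early interval. Thus $v^{yz}\in L_{\{y\}}$ for every $y\in Y$. In particular $k\ge1$, and each $\phi_i$ can be defined on all of $R$.

Take the base path of $R$, and discard one end if $|R|$ is odd. The ends $v,v'$ of what remains have opposite signs. Close it up by the path of Lemma 3.3 from $\phi_1(v)$ to $\phi_1(v')$, and carry out Step 2.

Fronts are not needed after this. For $i=2,\dots,k$, take any edge $ab$ of the tour in $R\cup L_1\cup\dots\cup L_{i-1}$, and replace it by the path of Lemma 3.3 from $\phi_i(a)$ to $\phi_i(b)$. Such an edge exists, since a connecting edge of $Q_{i-1}$ will do. ∎

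**Corollary 4.1** *Let $d\ge1$ and $n\ge4$. The permutations of $n$ letters with $|\pi(i)-i|\le d$ for all $i$ can be listed cyclically by transpositions if and only if $n\not\equiv0,1\pmod{2d+1}$.*

**Proof** Let $c_n$ be their number, so that $c_n\ge5$ for $n\ge4$. We must find when $c_n$ is even. We have $c_0=c_1=1$. For $2\le n\le2d$, two rows of $A$ are equal, so $c_n$ is even.

For $n\ge2d+1$, we have $x=1$, $e=d+1$ and $Y=\{2,\dots,d+1\}$. A member of $R$ is forced to have $\pi(w)=w+d$ and $\pi(w+d)=w$ for $2\le w\le d+1$. The remaining positions and labels form the same problem on $n-2d-1$ letters. Hence

$$c_n\equiv|R|=c_{n-2d-1}\pmod2.\qquad∎$$

**Remark 4.1** Two questions remain open. First, we have no criterion for a Hamilton cycle that covers all interval matrices. Second, suppose that $G_B$ is empty or has a Hamilton path for every square submatrix $B$ of a zero-one matrix $A$. Then $A$ is totally unimodular by (2.2), and its bipartite graph is chordal bipartite by Dyer, Jerrum and Müller (2017). We do not know whether these two conditions are sufficient.
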